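# The sharp smoothness threshold for dimension-free approximation of controlled ordinary differential equations by Fourier neural operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier neural operators (FNOs) approximate the solution operator of a controlled ordinary differential equation (CODE) $\dot y=f(y,u)$ at an algebraic rate, but the known exponent grows with the state dimension $n$. We determine how smooth $f$ must be for this dependence to disappear. We fix the initial state and the number of controls, admit all measurable controls with values in a cube, and assume global bounds $\|D^kf\|\le\exp(E(k+1)\varphi(\log(k+e)))$. Here $\varphi$ grows regularly, at least linearly and at most polynomially. For ReLU or GELU FNOs with weights at most exponential in their size, we prove that a size polynomial in $n$ and $1/\varepsilon$ suffices for every $E$ if and only if $\varphi(x)\varphi(\log x)=o(x^2)$. For $\varphi(x)=x^\theta$ this means $\theta<2$. Under this condition the size is $\varepsilon^{-1-o(1)}+n\varepsilon^{-o(1)}$, the hidden layers are independent of $f$, and $\varepsilon^{-o(1)}$ simulated states predict the response to every control. If the condition fails and $E$ is large, one control can force size $2^{n/16}$ at an accuracy $\varepsilon\ge e^{-\sqrt n}$. For every $\varphi$ we also determine the double logarithm of the worst-case size per state variable up to constant factors.

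**Keywords:** Fourier neural operators · ordinary differential equations · curse of dimensionality · ultradifferentiable functions · data complexity

## 1 Introduction

Surrogate models are needed when a simulation is expensive, and simulations are often expensive because they have many state variables. For general Lipschitz or $C^r$ operators, a neural operator must grow exponentially as the error decreases. This is the curse of parametric complexity [6].

Zenner, Rupp and Schuster [1] showed that Fourier neural operators [2] escape this curse for CODEs. They consider $n$ states, $m$ controls in a ball of $H^2$, and a small vector field in $W^{s,\infty}$. Their GELU networks have size $\varepsilon^{-1-(1+n+m)/(2(s-1))}$ up to logarithms. As they point out, physical models can have hundreds of variables. Taking $s$ large does not resolve this, because the constant in the bound depends on $n$ and $s$.

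This article asks which smoothness of $f$ makes the state dimension harmless. The answer is a threshold that lies beyond all Gevrey classes but inside $C^\infty$. Derivative bounds of the form $\exp(Ek\log^\theta k)$ suffice for $\theta<2$ and do not suffice for $\theta\ge2$.

The exponent 2 has an informal explanation. A few controls can write $q$ bits into the state of a smooth system at an amplitude of about $\exp(-\log^2q)$. Put $\ell=\log\log(1/\varepsilon)$. At accuracy $\varepsilon$, a field with the above derivative bounds can react to amplitudes down to about $\exp(-\ell^\theta)$. It can therefore apply an arbitrary Boolean function to $q\approx\exp(\ell^{\theta/2})$ bits. The table of that function has $2^q$ entries, which is polynomial in $1/\varepsilon$ only if $q\lesssim e^\ell$. Most of our work goes into proving that there is no other obstruction.

The sections have the following content.

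- Section 2 defines the classes of systems and states the memory construction behind the lower bounds.
- Section 3 defines the FNO and constructs features of the control that serve all systems at once.
- Section 4 contains the threshold theorem and the rates on both sides of the threshold.
- Section 5 shows that the same threshold governs the amount of simulation data.

### 1.1 Related works

Algebraic size bounds for neural operators are commonly proved by emulating a solver [1, 3, 4, 5]. The emulation contains a network for the nonlinearity, and in [1] this is where $n$ enters the exponent. Our networks never evaluate or approximate $f$.

Lower bounds on parameters and data for operators of finite smoothness are proved in [6, 7]. Novak and Woźniakowski [8] showed that even infinitely differentiable functions suffer from the curse of dimensionality. These results allow an arbitrary function of many freely chosen inputs. A CODE is more constrained, since every state has to be reached through a few controls.

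For holomorphic maps, sparse polynomial expansions give dimension-free algebraic rates [9, 12], including for parametric initial value problems [14]; see the survey [13]. Gevrey regularity of parametric problems is studied in [15]. Holomorphic maps also nearly preserve algebraic decay of Kolmogorov widths [10, 11]. These rates come from a decay property of the input set. The set of all bounded measurable controls is not compact in any $L^p$ space.

Features that are independent of the system go back to the Chen–Fliess series [16]. That series yields quantitative bounds under smallness conditions, as in [17], and underlies universal bilinear models [18]. Widths of reachable sets are estimated in [19]. We know of no earlier necessary and sufficient smoothness condition for dimension-free approximation of these solution operators.

We borrow several ideas. Picard iteration with Fourier multipliers, and point evaluation with the Dirichlet kernel, are used in [1]. The $\ell^p$-summability of polynomial coefficients is the method of [9]. Taking boundedly many derivatives in each variable is familiar from [20]. The memory uses Bennett's compute–copy–uncompute scheme [21], and embedding hypercubes to obtain lower bounds follows [6].

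### 1.2 Our results and contributions

Theorem 4.1 gives the necessary and sufficient condition. Theorems 4.2, 4.3 and 5.1 give the rates. With $\Lambda=\log(1/\varepsilon)$, $\ell=\log\Lambda$ and $\varphi(x)=x^\theta$, they read as follows.

| Smoothness | Worst-case FNO size | Simulated states needed |
|---|---|---|
| $1\le\theta<2$ | $\varepsilon^{-1-o(1)}+n\varepsilon^{-o(1)}$ | $\exp\Theta\big(\Lambda(\log\ell)^\theta/\ell\big)$ |
| $\theta\ge2$ | $n\exp\exp\Theta\big((\ell\log\ell)^{\theta/2}\big)$ | at least $\exp\exp\big(c(\ell\log\ell)^{\theta/2}\big)$ |

The upper bounds need no smallness of $f$ and no regularity of the controls. The transition stays at $\theta=2$ for control-affine fields and controls in a ball of $C^l$ (Corollary 4.4).

The number of controls is fixed, and so is the initial state, up to a fixed number of parameters. Our FNOs use exact Fourier coefficients of finitely many modes. The theorem of [1] allows finite smoothness and a full-dimensional set of initial states, and it uses a pseudo-spectral FNO. It is therefore not a special case of ours.

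### 1.3 Notation

Logarithms are natural. For the function $\varphi$ of Definition 2.1 we write
$$\Lambda=\log\frac1\varepsilon,\qquad \ell=\log\Lambda,\qquad \omega=\frac{\varphi(\log\ell)}{\ell},\qquad \Xi=\sqrt{\varphi(\ell)\varphi(\log\ell)} .$$
Note that $\omega\to0$ as $\varepsilon\to0$. Constants $C,c>0$, the constants in $\asymp$, and the meaning of "small $\varepsilon$" depend only on $\varphi,E,m$. They never depend on $n$, on the norm or on $f$. The Chebyshev polynomials are $T_\nu$, and $T_\gamma(v)=\prod_jT_{\gamma_j}(v_j)$ for a multi-index $\gamma$. The proofs for Sections 2–5 are in Appendices A–D.

## 2 Controlled ordinary differential equations of arbitrary dimension

Let $\mathcal U$ be the set of Borel functions $u:[0,1]\to[-1,1]^m$. We consider
$$\dot y(t)=f(y(t),u(t)),\qquad y(0)=0,\qquad t\in[0,1],\quad u\in\mathcal U .$$

**Definition 2.1 (Growth function).** A function $\varphi:[1,\infty)\to[1,\infty)$ with $\varphi(1)=1$ is a *growth function* if, for some $d\ge1$,
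$$\lambda\varphi(x)\le\varphi(\lambda x)\le\lambda^d\varphi(x)\qquad\text{for all }\lambda,x\ge1 .$$
It is *subcritical* if $\varphi(x)\varphi(\log x)=o(x^2)$ as $x\to\infty$.

**Assumption 2.2 (The class of systems).** Let $E\ge1$. The class $\mathcal F=\mathcal F(\varphi,E,m)$ consists of all smooth $f:\mathbb R^n\times[-1,1]^m\to\mathbb R^n$, with any $n$ and any norm $\|\cdot\|$ on $\mathbb R^n$, such that
$$\sup\|D^kf\|\le M_k:=\exp\big(E(k+1)\varphi(\log(k+e))\big)\qquad\text{for all }k\ge0 .$$
Derivatives carry the multilinear operator norm, with $\max\{\|y\|,|v|_\infty\}$ on $\mathbb R^n\times\mathbb R^m$.

Such a field is bounded and Lipschitz, so there is a unique Carathéodory solution $y_f(t;u)$.

**Remark 2.3.** For $\varphi(x)=x$ and varying $E$, one obtains all Gevrey classes. The function $x^\theta$ is subcritical exactly for $\theta<2$. A growth function of order $x^2/\log^ax$ is subcritical exactly for $a\ge2$.

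A longer time horizon only changes $E$. Time and a fixed number of physical parameters can be treated as extra controls. After shifting the state, so can the coordinates of an initial value in a bounded set of fixed affine dimension.

Networks $\dot y_a=g(y_a,u)+\sum_bA_{ab}\tilde g(y_a,y_b)$ are typical examples. If $g,\tilde g$ obey global Gevrey bounds and the row sums of $|A|$ are bounded, then in the maximum norm $E$ is independent of $n$.

The lower bounds rest on the following systems.

**Proposition 2.4 (A memory driven by one control).** *Let $\varepsilon$ be small and put $c_0=2^{-d}/20$.*

*(a) There are an integer $q\in[\varepsilon^{-c\omega},\varepsilon^{-1/4}]$, a field $f\in\mathcal F$ for the maximum norm, $q$ controls $u_w$ and $q$ state coordinates $y_w$ such that the matrix $(y_{w'}(1;u_w))_{w,w'}$ equals $\delta$ times the identity, with $\delta\ge\varepsilon^{1/2}$.*

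*(b) Suppose that*
$$c_0\sqrt E\,\Xi\ge2\ell .\tag{2.1}$$
*Then there are integers $q\ge\exp(c_0\sqrt E\,\Xi)\ge\Lambda^2$ and $n\in[q,4q]$, controls $u_1,\dots,u_{2^q}$, and fields $f_\kappa\in\mathcal F$ on $\mathbb R^n$ indexed by $\kappa\in[-1,1]^{2^q}$, with the following properties. The first $n-1$ coordinates of the solution do not depend on $\kappa$. The last coordinate is linear in $\kappa$, and under the control $u_i$ it equals $4\varepsilon\kappa_i$ at time 1. Any norm with $|y|_\infty\le\|y\|\le|y|_1$ may be used.*

## 3 Fourier neural operator for CODE

### 3.1 Definition

Let $\mathbb T=[0,2\pi)$, and extend controls to $\mathbb T$ by zero. The activation $\sigma$ is either ReLU or GELU. All results hold for both.

**Definition 3.1 (FNO and its size).** An FNO with depth $L$, lift $d_v$ and cutoff $N$ computes $v_0(t)=\mathcal R(t,u(t))$,
$$v_j(t)=\sigma\Big(W_jv_{j-1}(t)+b_j(t)+\sum_{|k|\le N}P_j(k)\hat v_{j-1}(k)e^{ikt}\Big)\in\mathbb R^{d_v},\qquad 1\le j\le L,$$
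and $\mathcal N(u)(t)=\mathcal Qv_L(t)$. Here $\mathcal R,W_j,\mathcal Q$ are real matrices, $P_j(-k)=\overline{P_j(k)}$, and $b_j$ is a real trigonometric polynomial of degree at most $N$. As in [1], the size counts all parameters, including zeros:
$$\operatorname{size}(\mathcal N)=d_v(m+1)+L\big(d_v^2+(2N+1)(d_v+d_v^2)\big)+d_vn .$$
We require the parameters before the output layer, and the norms of the columns of $\mathcal Q$, to be bounded by $2^{\operatorname{size}(\mathcal N)}$. We write $\operatorname{Size}(f,\varepsilon)$ for the least size of such an FNO with
$$\sup_{u\in\mathcal U,\ t\in[0,1]}\|y_f(t;u)-\mathcal N(u)(t)\|\le\varepsilon .\tag{3.1}$$

We describe our networks through the following intermediate notion.

**Definition 3.2 (Program).** A *program* of length $P$ and cutoff $N$ is a list of $P$ real functions on $\mathbb T$. Each entry is one of the following:

- the function $t$, a component of $u$, or a fixed trigonometric polynomial of degree at most $N$;
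- a linear combination or a product of two earlier entries;
- the positive part of an earlier entry;
- a convolution $\int_{\mathbb T}\chi(t-s)g(s)\,ds$ of an earlier entry $g$ with a fixed trigonometric polynomial $\chi$ of degree at most $N$.

It has *bound* $B\ge2$ if all entries, coefficients and kernels are bounded by $B$ for all $u\in\mathcal U$.

**Lemma 3.3 (Programs as FNOs).** *Given a program and $0<\delta<1/2$, put $D=(P\log(B/\delta))^C+C$. There are hidden layers with cutoff $N$, with depth and lift at most $D$, and with parameters bounded by $2^D$, such that every entry of the program is uniformly within $\delta$ of a combination of two channels of $v_L$ with coefficients in $[-1,1]$.*

### 3.2 Sparse polynomial approximation

The next lemma takes the place of holomorphy. It uses finitely many derivatives, and its polynomials do not depend on the function being approximated.

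**Lemma 3.4.** *Let $0<p\le1/2$, $r=\lceil2/p\rceil$, $K\in\mathbb N$ and $1\le\lambda_0\le\dots\le\lambda_{2K}$. For finitely many numbers $\beta_i>0$, $i\in I$, put*
$$Z=\sum_i\beta_i^p,\qquad W=\sum_{k=0}^{2K}2^{-k}\exp(8r\lambda_k^pZ),$$
*and assume $16r\lambda_{2K}^pZ\le K$. Then there are at most $We^{2pK}$ polynomials $P_\nu$, and weights $w_\nu>0$ with $\sum_\nu w_\nu^p\le W$, with the following property.*

*If $Y$ is a Banach space and $G\in C^{2K}([-1,1]^I;Y)$ satisfies $\|\partial^\alpha G\|\le\lambda_{|\alpha|}^{|\alpha|}\beta^\alpha$ for $|\alpha|\le2K$, then there are $g_\nu\in Y$ with*
$$\|g_\nu\|\le w_\nu,\qquad \sup_x\Big\|G(x)-\sum_\nu P_\nu(x)g_\nu\Big\|\le(1+W)e^{-K}.$$
*Each $P_\nu$ is a product of at most $2K$ univariate Chebyshev polynomials of degree at most $r+We^{2pK}$.*

### 3.3 A Picard iteration that does not depend on the vector field

We split $[0,1]$ into $J$ intervals and run $K$ Picard steps on each. In every step, Lemma 3.4 separates the dependence on the control from the dependence on $f$. Only the first part has to be computed by the network.

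**Proposition 3.5 (Universal features).** *There are constants $C_1\ge3$ and $c_1>0$ with the following property. Let $J\ge1/c_1$, $N\ge2J$ and $K$ be integers, put*
$$p=C_1\frac{\varphi(\log\log J)}{\log J},$$
*and suppose that*
$$\log J\le c_1K,\qquad p\,\varphi(\log K)\le c_1\log K .\tag{3.2}$$
*Then $p\le1/4$, and there are the following objects, independent of $f$:*

- *trigonometric polynomials $\psi(\cdot\,;u):\mathbb T\to[-1,1]^V$ of degree at most $N$, with $V\le Je^{CpK}$, computed by a program of length at most $JK^2e^{CpK}$, cutoff $N$ and bound $CN$;*
- *numbers $\beta_1,\dots,\beta_V>0$ with $\sum_a\beta_a^{2p}\le J^{1+4p}e^{Cp\varphi(\log K)}$.*

*For every $f\in\mathcal F$ there is $G\in C^{2K}([-1,1]^V;\mathbb R^n)$ such that*

*(a) $\|y_f(t;u)-G(\psi(t;u))\|\le CJ(e^{-K}+N^{-1}\log N)$ for all $t\in[0,1]$ and $u\in\mathcal U$;*

*(b) $\|G(x)\|\le C$ and $\|G(x)-G(x')\|\le C|x-x'|_\infty$;*

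*(c) $\|\partial^\alpha G\|\le(2K)^{|\alpha|}\beta^\alpha$ for $1\le|\alpha|\le2K$.*

## 4 Quantitative approximation theorems

**Theorem 4.1 (Threshold).** *For a growth function $\varphi$, the following are equivalent.*

*(i) $\varphi(x)\varphi(\log x)=o(x^2)$.*

*(ii) For all $E$ and $m$ there is $C$ such that $\operatorname{Size}(f,\varepsilon)\le(2n/\varepsilon)^C$ for all $f\in\mathcal F(\varphi,E,m)$ and $0<\varepsilon<1$.*

*(iii) For all $E$ and $m$, $\operatorname{Size}(f,\varepsilon)\le\varepsilon^{-1-o(1)}+n\varepsilon^{-o(1)}$ as $\varepsilon\to0$, uniformly over $\mathcal F(\varphi,E,m)$.*

*If (i) fails and $E$ is large enough, there are arbitrarily large $n$, fields $f\in\mathcal F(\varphi,E,1)$ on Euclidean $\mathbb R^n$, and accuracies $\varepsilon\ge e^{-\sqrt n}$ with $\operatorname{Size}(f,\varepsilon)\ge2^{n/16}$.*

Below the threshold we have the following more precise statement.

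**Theorem 4.2 (Subcritical rates).** *Let $\varphi$ be subcritical and $\varepsilon$ small. There is one choice of lifting and hidden layers, with*
$$L,\ d_v\le\varepsilon^{-C\omega},\qquad N\le\varepsilon^{-1-C\omega},$$
*such that every $f\in\mathcal F$ admits an output matrix $\mathcal Q$ satisfying (3.1). Moreover,*
$$\operatorname{Size}(f,\varepsilon)\le\varepsilon^{-1-C\omega}+n\varepsilon^{-C\omega}.$$
*Conversely, (3.1) requires size at least $1/(4\varepsilon)-1$ for the scalar integrator. For some $f\in\mathcal F$ it requires $d_v\ge\varepsilon^{-c\omega}$, and hence size at least $n\varepsilon^{-c\omega}$.*

Thus, apart from its output layer, a subcritical system of any dimension has the same size exponent as $\dot y=u$. The next theorem shows that the memory of Proposition 2.4 also gives the correct order above the threshold.

**Theorem 4.3 (Rates for every growth function).** *For every growth function $\varphi$, all $E$ and $m$, and small $\varepsilon$,*
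$$\log\log\ \sup_{f\in\mathcal F}\frac{\operatorname{Size}(f,\varepsilon)}{n}\ \asymp\ \ell+\sqrt{\varphi(\ell)\varphi(\log\ell)} .$$

On the scale $x^\theta$, the location of the threshold depends neither on rough controls nor on nonlinearity in $u$.

**Corollary 4.4.** *Let $\varphi(x)=x^\theta$ with $\theta\ge1$, and fix $l\in\mathbb N$. Restrict $\mathcal F$ to fields that are affine in the control, and restrict (3.1) to controls with $\|u\|_{C^l}\le1$. Then statement (ii) of Theorem 4.1 holds if and only if $\theta<2$.*

## 5 Application to training from simulation data

Before a surrogate can be used, for instance in the parameter estimation of [1], it has to be fitted to simulations. Call a state $y_f(t_i;u_i)\in\mathbb R^n$ a *snapshot*.

Let $\operatorname{Data}(\varepsilon)$ be the least number of pairs $(t_i,u_i)$ with the following property: any two fields in $\mathcal F$ on the same normed space that have the same snapshots have solutions within $2\varepsilon$ of each other, for all times and controls. With fewer fixed snapshots, no method can guarantee error $\varepsilon$.

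**Theorem 5.1.** *Let $\varepsilon$ be small.*

*(a) If $\varphi$ is subcritical, then $\log\operatorname{Data}(\varepsilon)\asymp\omega\Lambda$. More precisely, there are $q\le\varepsilon^{-C\omega}$ pairs $(t_i,u_i)$ and functions $\rho_i$ with $|\rho_i|\le2$, all independent of $f$, such that*
$$\Big\|y_f(t;u)-\sum_{i=1}^q\rho_i(t;u)\,y_f(t_i;u_i)\Big\|\le\varepsilon\qquad(f\in\mathcal F,\ u\in\mathcal U,\ t\in[0,1]).\tag{5.1}$$
*The $\rho_i$ are linear combinations of the last hidden channels of an FNO satisfying the bounds of Theorem 4.2.*

*(b) If (2.1) holds, then $\operatorname{Data}(\varepsilon)\ge2^{\exp(c_0\sqrt E\,\Xi)}\ge2^{\Lambda^2}$.*

*Consequently, $\operatorname{Data}(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ for all $E$ and $m$ if and only if $\varphi$ is subcritical.*

Formula (5.1) fits only the output layer, by linear interpolation. The pairs $(t_i,u_i)$ come from an existence argument, and we do not give an efficient way to find them.

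## 6 Summary and future work

For a fixed initial state and a fixed number of controls, the condition $\varphi(x)\varphi(\log x)=o(x^2)$ decides whether FNOs avoid the curse of the state dimension for every $E$. The same condition decides whether polynomially many snapshots suffice.

Three questions remain open. For one fixed $E$ and $\varphi(x)\varphi(\log x)\asymp x^2$, we do not locate the critical constant. Our constants depend on $m$ and on the Lipschitz constant of $f$, and we have not examined how. Finally, $\omega$ tends to zero very slowly, so the rates are asymptotic and their relevance at moderate accuracy needs separate study.

## A Proof of the memory construction

**The cost of a frequency.** If $x\ge1$ and $1\le H\le e^{E\varphi(x)}$, then
$$\exp\big(-Ee^x\varphi(x)\big)H^j\le M_j\qquad\text{for all }j\ge0 .\tag{A.1}$$
Indeed, for $j\le e^x$ the left side is at most 1, and for $j>e^x$ we have $H^j\le M_j$.

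**Letters.** Only the first component of the control is used, so we regard $u$ as scalar. Put $B=\lfloor\frac1{20}\exp\varphi(\frac12\log\ell)\rfloor$. For small $\varepsilon$, $B$ is large and
$$2^{-d-1}\varphi(\log\ell)\le\log B\le\varphi(\log\ell).$$
We use the $B'=2B+3$ letters $\pm1,\dots,\pm B$, *write*, *read* and *wait*. Assign to them distinct points $v_a\in\{0,1/B',\dots,(B'-1)/B'\}$, and set
$$e_a(v)=\frac1{B'}\sum_{j=0}^{B'-1}\cos\big(2\pi j(v-v_a)\big).$$
Then $e_a(v_a)=1$ and $e_a(v_{a'})=0$ for $a'\ne a$. To *play* $a$ means to hold the control at $v_a$.

**The tree.** Let $\mathcal W_i$ be the set of words of length $i$ over $\{1,\dots,B\}$ in which adjacent letters differ. Fix $k$ and put $q=|\mathcal W_k|$, so that $(B-1)^k\le q\le B^k$. Introduce one coordinate for each word in $\mathcal W_1\cup\dots\cup\mathcal W_k$. There are at most $2q$ of them. For a number $0<\eta\le1/\Lambda$, let
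$$\dot y_{wa}=\eta\,\big(e_a(u)-e_{-a}(u)\big)\sin y_w,\tag{A.2}$$
where $\sin y_w$ is replaced by 1 for the empty word.

In the maximum norm, the $j$-th derivative of this field is at most $2\eta(20B)^j$. For small $\varepsilon$, (A.1) with $x=\frac12\log\ell$ gives
$$2\Lambda^{-1}(20B)^j\le M_j .\tag{A.3}$$
So the field belongs to $\mathcal F$.

Start from zero and play the letters of $w=w_1\cdots w_k\in\mathcal W_k$, each for a time $\Delta\le1$. We claim that after $i$ letters, the only word of length at least $i$ with a nonzero coordinate is $w_1\cdots w_i$. Its value is $s_i$, where $s_1=\eta\Delta$ and $s_{i+1}=\eta\Delta\sin s_i$.

To see this, note that while $a$ is played, only words ending in $a$ move. Their parents do not end in $a$ and so stay fixed. A word moves only if its parent is nonzero or empty, and the claim follows by induction. We have $(\eta\Delta/2)^i\le s_i\le1$.

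Playing $-w_k,\dots,-w_1$ afterwards reverses each flow and returns the tree to zero.

**Proof of Proposition 2.4(a).** Take $\eta=1/\Lambda$, $k=\lfloor\Lambda/(4\ell)\rfloor$ and $\Delta=1/k$, and let $u_w$ play $w$. Then $\delta=s_k\ge\Lambda^{-2k}\ge\varepsilon^{1/2}$. Moreover $\log q\asymp k\log B\asymp\omega\Lambda$, so $q\le\varepsilon^{-1/4}$ for small $\varepsilon$. ∎

**Proof of Proposition 2.4(b).** Take
$$k=\Big\lfloor\sqrt{E\varphi(\ell/2)/(12\log B)}\Big\rfloor .$$
This tends to infinity as $\varepsilon\to0$. Hence
$$\log q\ge\tfrac12k\log B\ge\tfrac14\sqrt{E\varphi(\ell/2)\log B/12}\ge c_0\sqrt E\,\Xi ,$$
and (2.1) gives $q\ge\Lambda^2$. Put $\eta=q^{-2}$ and $\Delta=1/(2q(2k+1))\ge q^{-2}$. Then $\delta:=s_{k+1}\ge q^{-10k}$.

Add to (A.2) the coordinates $z_w$ for $w\in\mathcal W_k$ and a last coordinate $y_*$, with
$$\dot z_w=\eta\,e_{\rm write}(u)\sin y_w,\qquad \dot y_*=8\varepsilon\,e_{\rm read}(u)\,g_\kappa(z),$$
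$$g_\kappa(z)=\sum_{X\subseteq\mathcal W_k}\kappa_X\prod_{w\in X}\sin^2\frac{\pi z_w}{2\delta}\prod_{w\notin X}\cos^2\frac{\pi z_w}{2\delta}.$$
The dimension satisfies $q\le n\le4q$. Only $y_*$ depends on $\kappa$, and it does so linearly.

We check the derivative bounds. The absolute values of the $j$-th derivatives of $\sin^2(\pi z/2\delta)$ and $\cos^2(\pi z/2\delta)$ add up to at most $(\pi/\delta)^j$. Every partial derivative of $g_\kappa$ of order $j$ is therefore at most $(\pi/\delta)^j$. So in the maximum norm, the last component of the field has $j$-th derivative at most $8\varepsilon H^j$, where
$$H=\pi q/\delta+20B\le q^{12k}\le B^{12k^2}\le e^{E\varphi(\ell/2)} .$$
Since $\log n\le C\ell^d$, we have $8\varepsilon n\le\exp(-E\sqrt\Lambda\,\varphi(\ell/2))$ for small $\varepsilon$. Thus (A.1) with $x=\ell/2$ gives $8\varepsilon H^j\le M_j/n$.

The other components obey the same bound, by (A.3) and $n\eta\le1/\Lambda$. Hence $f_\kappa\in\mathcal F$ for every norm between $|\cdot|_\infty$ and $|\cdot|_1$.

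Finally, define a control $u_X$ for each $X\subseteq\mathcal W_k$. Split $[0,1/2]$ into $q$ blocks of length $(2k+1)\Delta$, one for each word $w\in\mathcal W_k$. If $w\in X$, play
$$w_1,\dots,w_k,\ \textit{write},\ -w_k,\dots,-w_1$$
in its block. Otherwise play *wait*. At time $1/2$ we have $z_w=\delta$ for $w\in X$ and $z_w=0$ otherwise. Playing *read* on $[1/2,1]$ now gives $y_*(1)=4\varepsilon\kappa_X$. ∎

## B Construction of the universal features

### B.1 Proof of Lemma 3.3

Consider ReLU first. Store each function $g$ in the two channels $\sigma(g)$ and $\sigma(-g)$, whose difference is $g$. Every operation other than a product then takes one layer and is exact.

For products we use [22, Proposition 3]: there is a ReLU network with $O(\log(1/\delta'))$ units and layers that approximates multiplication on $[-1,1]^2$ within $\delta'$. The weights in that construction are bounded by an absolute constant. We rescale it to $[-2B,2B]^2$ and ask for accuracy $\delta(8B)^{-P}$.

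Each operation enlarges an incoming error of size at most 1 by a factor of at most $7B$. The final error is therefore at most $\delta$. The depth and lift are polynomial in $P\log(B/\delta)$, and the parameters are $O(B^2)$.

For GELU we use $|\operatorname{GELU}(\lambda x)/\lambda-\max(x,0)|\le1/\lambda$. The linear part of each layer above has norm at most $Cd_vB^2$ in the uniform norm. Replacing ReLU by the rescaled GELU thus changes the channels by at most $L(Cd_vB^2)^L/\lambda$. This is at most $\delta$ for some $\lambda\ge1$ with $\log\lambda$ polynomial in $P\log(B/\delta)$.

Multiplying the lifting and the biases by $\lambda$ gives a GELU network whose channels are $\lambda$ times these approximate channels. Running the argument with $\delta/3$ completes the proof. ∎

### B.2 Proof of Lemma 3.4

For a function of one variable, put $\hat g_\nu=\pi^{-1}\int_0^\pi g(\cos\vartheta)\cos\nu\vartheta\,d\vartheta$. Its Chebyshev coefficients are $\hat g_0$ and $2\hat g_\nu$ for $\nu\ge1$. Integration by parts gives
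$$\hat g_\nu=\frac{\widehat{g'}_{\nu-1}-\widehat{g'}_{\nu+1}}{2\nu}\qquad(\nu\ge1).$$
By iteration, for each $s\ge1$, $\hat g_\nu$ is the integral of $g^{(\min(\nu,s))}$ against a signed measure of total variation at most
$$\max(1,\nu-s+1)^{-s}.\tag{B.1}$$
This representation can be applied in several variables at once.

Put $H=\lambda_{2K}$. Call $i$ *small* if $(H\beta_i)^p\le1/16$, and *large* otherwise. There are at most $16H^pZ\le K/r$ large indices. Also $\sum_{\rm small}H\beta_i\le H^pZ\le K/16$.

Take the Taylor polynomial of $G$ of degree $K-1$ in the small variables, centred at zero. Its error is at most $(K/16)^K/K!\le e^{-K}$. Expand its coefficients in Chebyshev series in the large variables. This produces the polynomials
$$P_\nu(x)=\prod_{\rm large}T_{\nu_i}(x_i)\prod_{\rm small}x_i^{\nu_i},\qquad\sum_{\rm small}\nu_i<K .$$
Put $\alpha_i=\min(\nu_i,r)$ for large $i$, $\alpha_i=\nu_i$ for small $i$, and $k=|\alpha|\le2K$. By (B.1), the coefficient of $P_\nu$ has norm at most
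$$w_\nu=\lambda_k^k(2\beta)^\alpha\prod_{\rm large}\max(1,\nu_i-r+1)^{-r}.$$

Since $rp\ge2$, summing $w_\nu^p$ over all $\nu$ with a given $\alpha$ costs a factor of at most 2 for each large index with $\alpha_i=r$. With $s_{k,i}=8\lambda_k^p\beta_i^p$ we obtain
$$\sum_\nu w_\nu^p\le\sum_{k=0}^{2K}2^{-k}\prod_{\rm large}\sum_{a=0}^rs_{k,i}^a\prod_{\rm small}\sum_{a\ge0}s_{k,i}^a .$$
Each large factor is at most $(1+s_{k,i})^r\le e^{rs_{k,i}}$. For small $i$ we have $s_{k,i}\le1/2$, so the factor is at most $e^{2s_{k,i}}$. Hence $\sum_\nu w_\nu^p\le W$. In particular, the series converges absolutely and uniformly.

Keep the terms with $w_\nu\ge e^{-2K}$. There are at most $We^{2pK}$ of them, and the remaining weights sum to at most $We^{-2K(1-p)}\le We^{-K}$.

Lowering an entry $\nu_i>r$ at a large index increases $w_\nu$. A kept index therefore has $\nu_i\le r+We^{2pK}$ at every large $i$. The small variables contribute fewer than $K$ factors $x_i=T_1(x_i)$. ∎

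### B.3 Proof of Proposition 3.5

**Step 0: Derivative bookkeeping.** For a suitable constant $C_0$, the numbers $\mu_k=\exp(C_0\varphi(\log(k+e)))$ satisfy
$$M_{k+1}\le\mu_kM_k,\qquad M_{k+j}\le M_{2k}M_{2j}\le M_0M_{2j}\mu_k^k .\tag{B.2}$$
The first inequality follows from $\varphi(\log(k+1+e))\le(1+\frac1{k+1})^d\varphi(\log(k+e))$. The second follows from monotonicity and $\varphi(2x)\le2^d\varphi(x)$.

For a map $g$ between normed spaces, put
$$[g]_a=\sum_{j=1}^{2K}\frac{a^j}{j!}\sup\|D^jg\| .$$
The Faà di Bruno and Leibniz formulas give
$$[g\circ\tilde g]_a\le[g]_{[\tilde g]_a},\qquad[g\tilde g]_a\le\sup\|g\|\,[\tilde g]_a+[g]_a\sup\|\tilde g\|+[g]_a[\tilde g]_a ,\tag{B.3}$$
for any bilinear product of norm at most 1.

Put $h=1/\mu_{5K}$ and $\|g\|_Y=\sup\|g\|+h^{-1}[g]_h$. By (B.3), this norm is submultiplicative. Let $Y$ be the Banach space of $C^{2K}$ maps $\mathbb R^n\to\mathbb R^n$ for which it is finite.

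**Step 1: Parameters.** Put
$$\tau=1/J,\qquad r=\lceil2/p\rceil,\qquad Q=J^{p/8},\qquad M'=e^2M_0M_{2mr+4}.$$
For any fixed $C_1\ge3$ and all large $J$, we have $p\le1/4$, $rp\le3$ and $r\le\log J$. It follows that
$$\log\big((M')^p(2r+4)^m\big)\le C\varphi(\log\log J),$$
with $C$ independent of $C_1$. Since $\log Q=\frac18C_1\varphi(\log\log J)$, we can fix $C_1$ so that
$$(M')^p(2r+4)^m\le Q .\tag{B.4}$$

Now take $c_1$ small. Then $J$ and $Q$ exceed any given constant, $r\le Q\le e^{pK}$, and $mr\le K$. Since $\varphi(x)/x$ is nondecreasing, (3.2) also gives
$$\mu_k^p\le\sqrt{k+e}\qquad(0\le k\le2K).\tag{B.5}$$

**Step 2: Expansion in the control.** Write $f(y,v)=\sum_{\gamma\in\mathbb N_0^m}T_\gamma(v)f_\gamma(y)$. By (B.1),
$$\|D^kf_\gamma\|\le a_\gamma^{(s)}M_{k+ms},\qquad a_\gamma^{(s)}=2^m\prod_j\max(1,\gamma_j-s+1)^{-s}.$$
Let $\Theta:\mathbb R^n\to\mathbb R^n$ satisfy $[\Theta]_h\le2h$, and let $k\le2K$ and $s\le r$. For $1\le j\le2K$, (B.2) gives $M_{k+j+ms}\le h^{1-j}M_{k+ms+1}$. So by (B.3),
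$$\|(D^kf_\gamma)\circ\Theta\|_Y\le a_\gamma^{(s)}M_{k+ms+1}\sum_{j\ge0}\frac{2^j}{j!}=e^2a_\gamma^{(s)}M_{k+ms+1}.\tag{B.6}$$

Put $A_\gamma=M'a_\gamma^{(r)}$ and $A'_\gamma=\min\{A_\gamma,\ e^2M_{2m+1}a_\gamma^{(2)}\}$. Then (B.4) and (B.6) give
$$\|f_\gamma\|_Y\le A'_\gamma,\qquad\sum_\gamma A'_\gamma\le C,\qquad\sum_\gamma A_\gamma^p\le Q .$$
Keep only the $\gamma$ with $A_\gamma\ge e^{-2K}$. As at the end of B.2, there are at most $Qe^{2pK}$ of them, their entries are at most $r+Qe^{2pK}$, and the others contribute at most $Qe^{-K}$ to $f$.

**Step 3: Composition with $f$.** Let $(b_i)_{i\in I}$ be finitely many positive numbers with
$$\sum_ib_i^p\le Q^{-6}.\tag{B.7}$$
Let $c_i\in Y$ satisfy $\|c_i\|_Y\le b_i$, and put $\Theta_x=\mathrm{id}+\sum_ix_ic_i$ for $x\in[-1,1]^I$. Set $\eta=\tau^{1/2}$, so that $\eta^p=Q^{-4}$. Then $\sum_ib_i\le Q^{-6/p}\le\eta$ and $[\Theta_x]_h\le2h$.

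The map $G_\gamma(x)=f_\gamma\circ\Theta_x-f_\gamma$ is smooth with values in $Y$, because all derivatives of $f_\gamma$ are bounded. Its derivatives of order $k\ge1$ have the form $(D^kf_\gamma\circ\Theta_x)[c_{i_1},\dots,c_{i_k}]$. By (B.6), submultiplicativity and (B.2),
$$\|\partial^\alpha G_\gamma\|_Y\le\eta A_\gamma\,\mu_k^k\,(b/\eta)^\alpha,\qquad k=|\alpha|\le2K .$$
For $k=0$, this follows from $G_\gamma(0)=0$, which gives $\|G_\gamma\|_Y\le e^2a_\gamma^{(r)}M_{mr+2}\sum_ib_i\le\eta A_\gamma$.

Apply Lemma 3.4 to $G_\gamma/(\eta A_\gamma)$, with $\lambda_k=\mu_k$ and $\beta_i=b_i/\eta$. Here $Z\le Q^{-2}$, so $rZ\le1/Q$. By (B.5), the hypothesis of the lemma holds and
$$W\le\sum_{k\ge0}2^{-k}\exp\big(8\sqrt{k+e}/Q\big)\le4 .$$
The coefficients of $G_\gamma$ have norms at most $\eta A_\gamma w_\nu$, and
$$\sum_{\gamma,\nu}(\eta A_\gamma w_\nu)^p\le4Q^{-3}\le1 .$$
Hence $\sum_{\gamma,\nu}\eta A_\gamma w_\nu\le1$. In the same way, $\sum_\gamma\eta A_\gamma\le1$.

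List the polynomials $T_\gamma(v)$ and $T_\gamma(v)P_\nu(x)$ as $\Pi_i(v,x)$, $i\in I'$. Give them the weights $w'_i=A'_\gamma$ and $w'_i=\eta A_\gamma w_\nu$, respectively. We have found $g_i\in Y$ with $\|g_i\|_Y\le w'_i$ such that, for all $\xi,v,x$,
$$\Big\|f(\Theta_x(\xi),v)-\sum_{i\in I'}\Pi_i(v,x)g_i(\xi)\Big\|\le(Q+5)e^{-K}.\tag{B.8}$$
Moreover,
$$|I'|\le e^{CpK},\qquad\sum_iw'_i\le C,\qquad\sum_i(w'_i)^p\le Q+1 .$$
The set $I'$, the polynomials and the weights depend on $(b_i)$, but not on $f$ or on the $c_i$.

Define $b'_i=\tau w'_i$ and $c'_i=\tau g_i$. Since $\tau^p=Q^{-8}$, the new weights again satisfy (B.7). They also satisfy
$$\sum_ib'_i\le C\tau,\tag{B.9}$$
with $C$ independent of $(b_i)$. The construction can therefore be iterated.

**Step 4: Picard iteration.** Let $I_j=[(j-1)\tau,j\tau]$ for $1\le j\le J$. Let $\Phi_j^t(\xi)$ be the value at time $t\in[0,1]$ of the solution of $\dot y=\mathbf 1_{I_j}f(y,u)$ with $y(0)=\xi$.

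Let $\zeta_j$ be the trapezoid function that is supported in $I_j$ and equals 1 outside two ramps of length $1/N$. Let $\chi$ be the Fejér mean of degree $N$ of $\mathbf 1_{[0,\pi]}$. Then $0\le\chi\le1$ and $\|\chi-\mathbf 1_{[0,\pi]}\|_{L^1(\mathbb T)}\le CN^{-1}\log N$.

Start with $I=\emptyset$. Given features $\psi_j=(\psi_{j,i})_{i\in I}$ with values in $[-1,1]$, apply Step 3 and define
$$\psi'_{j,i}(t)=\frac1\tau\int_{\mathbb T}\chi(t-s)\,\zeta_j(s)\,\Pi_i(u(s),\psi_j(s))\,ds,\qquad i\in I' .$$
Then $|\psi'_{j,i}|\le1$ on $\mathbb T$. For $t\in[0,1]$, the number $\tau\psi'_{j,i}(t)$ is within $CN^{-1}\log N$ of $\int_0^t\mathbf 1_{I_j}\Pi_i(u,\psi_j)\,ds$.

Let $\mathcal E$ be the supremum of $\|\Phi_j^t(\xi)-\Theta_{\psi_j(t)}(\xi)\|$ over $j,t,\xi,u$, and let $\mathcal E'$ be the same quantity after the update. The integral equation and (B.8) give
$$\mathcal E'\le\tau M_1\mathcal E+\tau(Q+5)e^{-K}+C\frac{\log N}N\le\frac{\mathcal E}3+e^{-K}+C\frac{\log N}N .$$
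Initially $\mathcal E\le\tau M_0\le1$. After $K$ updates,
$$\mathcal E\le C(e^{-K}+N^{-1}\log N).\tag{B.10}$$

From now on, $I,b_i,c_i,\psi_{j,i}$ refer to the final iterate. Let $\psi=(\psi_{j,i})$, so that $V=J|I|\le Je^{CpK}$. By the Chebyshev recurrence, each $\Pi_i$ takes at most $Ke^{CpK}$ operations, and all intermediate values are bounded. Each trapezoid takes a bounded number of operations. This gives the stated length and bound of the program.

**Step 5: Joining the intervals.** For $x=(x_1,\dots,x_J)\in[-1,1]^V$, define
$$\xi_0=0,\qquad\xi_j=\Theta_{x_j}(\xi_{j-1}),\qquad G(x)=\xi_J .$$
By (B.9), the map $\Theta_{x_j}(\xi)$ is $(1+C\tau)$-Lipschitz in $\xi$ and $C\tau$-Lipschitz in $x_j$, and it moves $\xi$ by at most $C\tau$. This proves (b). Since $y_f(t;u)=\Phi_J^t\circ\dots\circ\Phi_1^t(0)$, the same Lipschitz bound and (B.10) prove (a).

For (c), put $\beta_{j,i}=J^2b_i^{1/2}/h$. Then $\sum\beta_{j,i}^{2p}\le J(J^2/h)^{2p}$, which is the stated bound. Give $\mathbb R^V$ the norm $\max\beta_{j,i}|x_{j,i}|$, and let $a_j=[\xi_j]_1$ in this norm.

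We have $[x_{j,i}]_1=1/\beta_{j,i}$. If $a_{j-1}\le h$, then
$$[c_i\circ\xi_{j-1}]_1\le[c_i]_{a_{j-1}}\le\frac{a_{j-1}}h[c_i]_h\le a_{j-1}b_i .$$
So (B.3), (B.9) and $\sum_ib_i^{1/2}\le1$ yield
$$a_j\le a_{j-1}+\sum_i\Big(a_{j-1}b_i+\frac{2b_i}{\beta_{j,i}}\Big)\le(1+C\tau)a_{j-1}+2h\tau^2 .$$
By induction, $a_j\le Ch\tau\le h$ for all $j\le J$. Hence $\|\partial^\alpha G\|\le|\alpha|!\,\beta^\alpha$ for $1\le|\alpha|\le2K$, which proves (c). ∎

## C Proof of the main theorems

### C.1 Proof of Theorem 4.2

**Upper bound.** Take
$$K=\lceil3\Lambda\rceil,\qquad J=\lceil\sqrt\Lambda\rceil,\qquad N=\lceil\Lambda^2/\varepsilon\rceil .$$
Then $p\asymp\omega$. Since $\varphi$ is subcritical,
$$\frac{p\,\varphi(\log K)}{\log K}\le C\frac{\varphi(\ell)\varphi(\log\ell)}{\ell^2}\longrightarrow0 .$$
So Proposition 3.5 applies, and the error in its part (a) is at most $C\varepsilon/\sqrt\Lambda$.

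Apply Lemma 3.4 to $G/C$, with exponent $2p$ and $\lambda_k=2K$. Here $Z\le\Lambda^{1/2+o(1)}$ and $r(2K)^{2p}=\Lambda^{o(1)}$. The hypothesis therefore holds, and $W\le\exp(\Lambda^{2/3})$.

Since $\Lambda^{2/3}=o(\omega\Lambda)$, we obtain at most $\varepsilon^{-C\omega}$ polynomials, independent of $f$, such that
$$\Big\|y_f(t;u)-\sum_\nu P_\nu(\psi(t;u))g_\nu\Big\|\le\frac\varepsilon2,\qquad\sum_\nu\|g_\nu\|\le CW^{1/(2p)}\le\frac1\varepsilon .$$
The functions $P_\nu(\psi)$ are computed by a program of length at most $\varepsilon^{-C\omega}$ and bound $CN$. Apply Lemma 3.3 with $\delta=\varepsilon^3$, and place the $g_\nu$ in the output layer. This gives the stated depth, lift and size. The weight restriction holds because the size is at least $N\ge\varepsilon^{-C\omega}$.

**The integrator.** We use the antipodal argument of [23]. Suppose an FNO of size $S$ satisfies (3.1) for $\dot y=u$. Split $[0,1]$ into $S+1$ equal intervals. For $a\in\mathbb R^{S+1}$ with $|a|_\infty=1$, let $u_a$ equal $a_i$ on the first half of the $i$-th interval and zero on its second half.

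The network uses at most $S$ real Fourier coefficients, and they depend continuously on $a$. By the Borsuk–Ulam theorem, they coincide for some pair $\pm a$. By induction over the layers, the two outputs then coincide wherever $u_a=0$.

The two solutions are opposite, so $|y(t;u_a)|\le\varepsilon$ at those times and at $t=0$. Across a pulse with $|a_i|=1$, the solution changes by $1/(2S+2)$. Hence $S+1\ge1/(4\varepsilon)$.

**The lift.** Take the system of Proposition 2.4(a). An FNO satisfying (3.1) yields a $q\times q$ matrix of rank at most $d_v$ whose entries are within $\varepsilon$ of those of $\delta$ times the identity. Since $q\varepsilon<\delta$, this matrix is invertible. So $d_v\ge q$. ∎

### C.2 A counting lemma

**Lemma C.1.** *In the setting of Proposition 2.4(b), some $f_\kappa$ satisfies $\operatorname{Size}(f_\kappa,\varepsilon)\ge2^{q/4}\ge2^{n/16}$.*

*Proof.* Suppose that all $2^{2^q}$ sign vectors $\kappa$ admit FNOs of size at most $S$. Any two of these FNOs differ by at least $6\varepsilon$ at time 1, on one of the controls $u_i$.

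There are at most $S^3$ architectures, each with at most $S$ real parameters in $[-2^S,2^S]$. Each layer has Lipschitz constant at most $CS2^S$ in the uniform norm, and $L\le S$. The hidden values are thus bounded by $2^{CS^2}$, and the output is $2^{CS^2}$-Lipschitz in the parameters.

Divide each parameter cube into subcubes on which the output varies by at most $\varepsilon$. Each subcube contains at most one of our FNOs, so
$$2^{2^q}\le S^3\big(2^{CS^2}/\varepsilon\big)^S .$$
Since $\Lambda\le q$, we get $2^q\le CqS^3$. Hence $S\ge2^{q/4}$ for small $\varepsilon$. ∎

### C.3 Proof of Theorem 4.1 and Corollary 4.4

Theorem 4.2 shows that (i) implies (iii). Since $\operatorname{Size}(f,\varepsilon)$ is monotone in $\varepsilon$, (iii) implies (ii).

If (i) fails, then $\limsup_{\varepsilon\to0}\Xi/\ell>0$. Because $c_0$ does not depend on $E$, condition (2.1) holds along a sequence $\varepsilon\to0$ whenever $E$ is large enough. Along this sequence, Lemma C.1 gives size at least $2^{n/16}$ with $n\ge\Lambda^2$. This is the last assertion of the theorem, and it contradicts (ii). ∎

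For the corollary, the case $\theta<2$ follows by restriction. For $\theta\ge2$, repeat the construction of Proposition 2.4(b) with $B=3$ and $m=5$. Replace $e_a(u)-e_{-a}(u)$ by the $a$-th control component for $a=1,2,3$. Replace $e_{\rm write}$ and $e_{\rm read}$ by the fourth and fifth components. The resulting field is affine in the control.

Play each letter as a smooth bump in the corresponding component, with the appropriate sign, width $\Delta$ and height $c_l\Delta^l$. The effect of a letter depends only on the integral of its bump. The analysis of the tree therefore holds with $\Delta$ replaced by $c'_l\Delta^{l+1}$. For *read*, use a fixed bump on $[1/2,1]$ and adjust the factor $8\varepsilon$ by a constant. The controls then lie in the unit ball of $C^l$.

Now $\delta\ge q^{-C_lk}$ and $q=3\cdot2^{k-1}$, so $\log H\le C'_lk^2$, with $C'_l$ independent of $E$. Choose $k=\lfloor\sqrt{E\varphi(\ell/2)/C'_l}\rfloor$. Since $\varphi(x)\ge x^2$, we have $q\ge\Lambda^2$ for large $E$. The derivative bounds and Lemma C.1 apply as before, so (ii) fails. ∎

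### C.4 Proof of Theorem 4.3

For the lower bound, the integrator always gives $c\ell$. If (2.1) holds, Lemma C.1 gives $c\,\Xi$. If it does not hold, then $\Xi\le C\ell$.

For the upper bound, we first use Proposition 3.5 to locate the state coarsely. We then obtain the remaining accuracy from a convergent power series. Put
$$K_0=\lceil3\Lambda\rceil,\qquad h_0=1/\mu_{K_0},\qquad R=\lceil\varepsilon^{-2}\rceil .$$
Then $\log(1/h_0)\asymp\varphi(\ell)=o(\Lambda)$. By (B.2), $M_k\le M_1h_0^{1-k}$ for $1\le k\le K_0+1$.

**Step 1: Coarse features.** Apply Proposition 3.5 with $K=\lceil4\log(1/h_0)\rceil$, $J=\lceil e^\Xi\rceil$ and $N=R$. Since $\sqrt\ell\le\Xi\le\ell^d$, we have $p\asymp\varphi(\log\ell)/\Xi$. The conditions (3.2) hold because
$$\frac{\log J}K\le C\sqrt{\frac{\varphi(\log\ell)}{\varphi(\ell)}}\to0,\qquad p\,\varphi(\log K)\le C\frac{(\log\ell)^{2d}}{\sqrt\ell}\to0 .$$
Since $pK\le C\Xi$, we obtain
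$$V\le e^{C\Xi},\qquad\|y_f(t;u)-G(\psi(t;u))\|\le h_0^3 .$$

**Step 2: A polynomial Euler scheme.** Take the grids of spacing $1/R$ in $[-1,1]^m$ and $[-1,1]^V$. Denote their points by $v$ and $x$, and their tensor-product hat functions by $H_v$ and $H_x$.

For $0\le j<R$, put $t_j=j/R$ and $y_j=y_f(t_j;u)$. Let $\zeta_j$ now denote the trapezoid on $[t_j,t_j+1/R]$ with ramps of length $R^{-2}$, normalized to have integral 1. Define
$$\pi_{j,v,x}=H_x(\psi(t_j;u))\int\zeta_j(s)H_v(u(s))\,ds .$$
These variables do not depend on $f$, and there are at most $\exp(C\Lambda V)$ of them. For each $j$ they form a probability vector. By Proposition 3.5(b), $\pi_{j,v,x}>0$ implies $\|G(x)-y_j\|\le2h_0^3$. Put
$$\bar y_j=\sum_{v,x}\pi_{j,v,x}G(x),\qquad F_j(y)=\sum_{v,x}\pi_{j,v,x}\sum_{k=0}^{K_0}\frac{D_y^kf(G(x),v)(y-G(x))^k}{k!}.$$
At $y=y_j$, the Taylor remainder is at most $e^{-K_0}$. Freezing the state, interpolating $f$ in the control, and replacing the indicator by the trapezoid each cost $O(R^{-2})$ per time step. Therefore
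$$\Big\|y_j-\frac1R\sum_{i<j}F_i(y_i)\Big\|\le\frac CR .\tag{C.1}$$

**Step 3: A convergent series.** Complexify $\mathbb R^n$ with the norm $\|a+ib\|=\sup_\vartheta\|a\cos\vartheta+b\sin\vartheta\|$. This increases the norm of a $k$-linear map by a factor of at most $2^k$. On the complex ball of radius $h_0/2$ around $\bar y_j$, the map $F_j$ is therefore Lipschitz with constant $L_0=2e^2M_1$.

On sequences $z=(z_j)_{j<R}$, use the norm $\max_je^{-6L_0t_j}\|z_j\|$ and define
$$\mathcal T(z)_j=\frac1R\sum_{i<j}F_i(\bar y_i+z_i)-\bar y_j .$$
This map is $\frac16$-Lipschitz on the ball of radius $h_0^2$. The sequence $z^*=(y_j-\bar y_j)$ has norm at most $2h_0^3$, and (C.1) gives $\|\mathcal Tz^*-z^*\|\le C/R$. In particular, $\|\mathcal T(0)\|\le Ch_0^3$.

For complex $s$ with $|s|\le3$, the map $s\mathcal T$ is thus a $\frac12$-contraction of the ball into itself. Its fixed point $z(s)$ is a uniform limit of polynomials in $s$, so it is holomorphic. Write $z(s)=\sum_{a\ge1}s^az^{(a)}$. Then
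$$\|z^{(a)}\|\le3^{-a},\qquad\|z(1)-z^*\|\le C/R .$$
Consequently, $y_j$ is within $C\varepsilon^2$ of $\bar y_j+\sum_{a\le K_0}z_j^{(a)}$.

The map $\mathcal T$ is a polynomial in $z$. Its multilinear coefficients are polynomials in $\pi$ of degree at most $K_0+1$, whose coefficient norms sum to at most $B_0=\exp(C\Lambda^2V)$.

Now $z^{(a)}$ is the coefficient of $s^{a-1}$ in $\mathcal T(z(s))$. By induction, it is a polynomial in $\pi$ of degree at most $a(K_0+1)$. Comparison with the scalar equation $A=sB_0/(1-A)$ shows that the norms of its coefficients sum to at most $(4B_0)^a$.

**Step 4: The network.** Interpolate the approximations of the $y_j$ piecewise linearly in $t$, keeping the last value on the last interval. This approximates $y_f$ within $C\varepsilon^2$. The result is a linear combination of products of a hat function in $t$ and a monomial in $\pi$ of degree at most $K_0(K_0+1)$. The number of terms and the sum of the coefficient norms are both at most $\exp(C\Lambda^3V)$.

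These products are computed by a program of length at most $\exp(C\Lambda^3V)$ and bound $R^C$. Indeed, hat functions are built from positive parts and products, and integrals are convolutions with a constant. As in [1], $\psi(t_j;u)$ is the mean of the product of $\psi$ with a shifted Dirichlet kernel.

Apply Lemma 3.3, and pad the network with zero parameters if the weight restriction requires it. We obtain
$$\operatorname{Size}(f,\varepsilon)\le n\exp(C\Lambda^3V).$$
The double logarithm of the last factor is at most $C(\ell+\Xi)$. ∎

## D Proof of the data bounds

**Upper bound in Theorem 5.1(a).** Let $C$ be the constant of Theorem 4.2, and apply that theorem with accuracy $\varepsilon'=\varepsilon^{1+3C\omega}$. Replacing $\varepsilon$ by $\varepsilon'$ changes $\omega\Lambda$ by a factor $1+o(1)$. The last hidden channels therefore span a space of bounded functions on $[0,1]\times\mathcal U$ of dimension $q\le\varepsilon^{-2C\omega}$.

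We use the classical choice of Fekete points. Fix a basis of this space. Choose $q$ points $(t_i,u_i)$ at which the absolute value of the evaluation determinant is at least half its supremum. By Cramer's rule, the Lagrange functions $\rho_i$ satisfy $|\rho_i|\le2$.

Interpolation reproduces $\mathcal Qv_L$ for every $\mathcal Q$. So the error in (5.1) is at most $(1+2q)\varepsilon'\le\varepsilon$.

**Lower bound in (a).** To the system of Proposition 2.4(a), add the coordinate $y_*=\sum_w\kappa_wy_w$ with $|\kappa|_1\le1$. Its right-hand side is the same combination of components of $f$, so the enlarged field remains in $\mathcal F$.

Each snapshot reveals one linear functional of $\kappa$. With fewer than $q$ snapshots, all these functionals vanish at some $\kappa$ with $|\kappa|_1=1$. The systems for $\kappa$ and $-\kappa$ then have the same snapshots. Under some control $u_w$, their solutions differ by at least $2\delta/q\ge2\varepsilon^{3/4}>2\varepsilon$.

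**Proof of (b).** Apply the same argument to Proposition 2.4(b). With fewer than $2^q$ snapshots, there is $\kappa$ with $|\kappa|_\infty=1$ for which $f_\kappa$ and $f_{-\kappa}$ have the same snapshots. Their solutions differ by $8\varepsilon$ under one of the controls $u_i$.

Finally, if $\varphi$ is not subcritical and $E$ is large, then (2.1) holds along a sequence $\varepsilon\to0$, as in C.3. Since $2^{\Lambda^2}$ is not polynomially bounded in $1/\varepsilon$, the last assertion of the theorem follows. ∎
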